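# The Exact Number of Multipliers in the Weak Maximum Principle with Regular Nonsmooth Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** *For optimal control problems with $n$ states and $m$ Lipschitz mixed inequality constraints, we ask how many Clarke subdifferentials of the Hamiltonian, each with its own multiplier, must be added in the adjoint inclusion. The answer is $\min\{n,m+1\}$, whatever the number of controls. This many suffice, without convexity, when the constraints have a bounded Lipschitz constant and satisfy a uniform constraint qualification that takes account of the control set. One fewer can fail even when the control is scalar, the dynamics are affine and the constraints convex in the control, and the data, measurable in time, are arbitrarily close to affine in the Lipschitz norm. As a by-product, the convex hull in the Euler–Lagrange inclusion for Lipschitz differential inclusions in $\mathbb R^n$ can be formed with $n$ points, and in general with no fewer.*

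## 1 Introduction

This paper concerns the form that the adjoint inclusion can take when both the dynamics and the mixed constraints are nonsmooth. Let $H=p\cdot f+r\cdot g$ be the unmaximized Hamiltonian. Two forms appear in the literature. The *joint* form has a single subdifferential:
$$(-\dot p,\xi)\in \operatorname{co}\partial_{x,u}(p\cdot f+r\cdot g).\tag{1}$$
It is stated by de Pinho, Loewen and Silva [5] under a convexity hypothesis, and by de Pinho and Silva [6] under an interiority hypothesis. The weaker *separated* form has $m+1$ subdifferentials:
$$(-\dot p,\xi)\in \operatorname{co}\partial_{x,u}(p\cdot f)+\sum_{j=1}^m r_j\operatorname{co}\partial_{x,u}g_j.\tag{2}$$
For regular constraints, (2) is essentially contained in the work of Clarke and de Pinho [4]. Li and Ye [7], [8] weaken the constraint qualifications used there. In [4] and [8] the multiplier is moved inside the subdifferential when the constraints are smooth.

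We determine how far one can go from (2) towards (1). Allow the Hamiltonian to be split into $N$ summands in any way that respects the signs of the multipliers, with the splitting free to depend on time. For constraints that are regular in the sense of Section 3, the least $N$ that always works is
$$N_*=\min\{n,m+1\}.$$
Thus, when $n>m$, no two terms of (2) can in general be merged. When $n\le m$, the inclusion (2) can always be shortened to $n$ terms, after a change of costate. The joint form holds throughout this class only for $n=1$. The bound $m+1$ is the known one. We know of no published version of the bound $n$ or of the lower bound.

We work with the problem of [6]:
$$(P)\quad\left\{\begin{array}{ll}\text{Minimize } l(x(0),x(1))\text{ subject to}&\\ \dot x(t)=f(t,x(t),u(t))&\text{a.e.}\\ g(t,x(t),u(t))\le 0&\text{a.e.}\\ u(t)\in U(t)&\text{a.e.}\\ (x(0),x(1))\in C.&\end{array}\right.$$
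Time runs over $[0,1]$, the state $x$ is absolutely continuous with values in $\mathbb R^n$, the control $u$ is measurable with values in $\mathbb R^k$, and $g$ has values in $\mathbb R^m$. Here $n,m,k\ge1$. A pair $(x,u)$ that meets the constraints is an *admissible process*. We call $(\bar x,\bar u)$ a *local minimizer* if, for some $\delta'>0$, it has least cost among the admissible processes with $|x-\bar x|\le\delta'$ and $|u-\bar u|\le\delta'$ a.e.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, $|\cdot|$ for the Euclidean norm, and $|r|_1=\sum_j|r_j|$. Vector inequalities are read componentwise. Given a reference process and $\delta>0$, put
$$T_\delta(t)=\bar x(t)+\delta\mathbb B,\qquad U_\delta(t)=U(t)\cap(\bar u(t)+\delta\mathbb B).$$
The limiting normal cone is $N_A$, the limiting subdifferential is $\partial$, and $\operatorname{co}\partial$ is Clarke's subdifferential. Subdifferentials of $f$, $g$ and $H$ are taken jointly in $(x,u)$ unless stated otherwise.

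We use the usual calculus rules and measurable selection theorems [2], [9], [10]. In particular, $\operatorname{co}\partial\phi(z)$ is the convex hull of the limits of gradients of $\phi$ at points that tend to $z$ outside any given null set. We also use the finite-dimensional multiplier rule [10, Chapter 5]. It says that if $z$ locally minimizes $J$ subject to $g\le0$ and $z\in Z$, with $J,g$ Lipschitz and $Z$ closed, then
$$0\in\partial(r_0J-r\cdot g)(z)+N_Z(z)$$
for some $(r_0,r)\ne0$ with $r_0\ge0$, $r\le0$ and $r\cdot g(z)=0$.

Set $H(t,x,p,r,u)=p\cdot f(t,x,u)+r\cdot g(t,x,u)$.

**Definition 2.1** *An admissible process $(\bar x,\bar u)$ satisfies the $N$-term rule if there are $\lambda\ge0$, an absolutely continuous $p$, and integrable functions $\xi$, $\alpha_1,\dots,\alpha_N$, $r^1,\dots,r^N$ such that*
$$\|p\|_\infty+\lambda>0,\qquad (p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\,\partial l(\bar x(0),\bar x(1)),\tag{3}$$
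*and, for almost every $t$,*
$$(-\dot p(t),\xi(t))\in\sum_{i=1}^N\operatorname{co}\partial H\big(t,\bar x(t),\alpha_i(t)p(t),r^i(t),\bar u(t)\big),\tag{4}$$
$$\xi\in\operatorname{co}N_{U(t)}(\bar u),\quad \alpha_i\ge0,\quad \sum_i\alpha_i=1,\quad r^i\le0,\quad r^i\cdot g(t,\bar x,\bar u)=0.\tag{5}$$

The one-term rule is the conclusion of [6, Theorem 5.1]. The inclusion (2) is a special case of the $(m+1)$-term rule. The rule becomes weaker as $N$ grows, since zero terms can be added.

## 3 Auxiliary Results

Our hypotheses refer to a process $(\bar x,\bar u)$ and a radius $\delta>0$.

**(H1)** The functions $f$ and $g$ are measurable in $t$. For almost every $t$ they are Lipschitz in $(x,u)$ on $T_\delta(t)\times\mathbb R^k$, with constants $L(t)$ and $L_g$ respectively. Here $L\in L^1$, and $L_g$ does not depend on $t$.

**(H2)** The graph of $U$ is Borel, and $U_\delta(t)$ is closed for almost every $t$.

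**(H3)** The set $C$ is closed, and $l$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**(CQ)** There is $K_1>0$ with the following property for almost every $t$. Suppose that $|x-\bar x(t)|<\delta$, $u\in U(t)$ and $|u-\bar u(t)|<\delta$. Let $r\ge0$, with $r_j=0$ whenever $g_j(t,x,u)<0$. Then
$$|\psi+\xi|\ge K_1|r|_1\quad\text{for all }(\gamma,\psi)\in\operatorname{co}\partial(r\cdot g)(t,x,u),\ \ \xi\in N_{U(t)}(u).$$

This is a calibrated constraint qualification of the kind used in [4]. For comparison, here are the two hypotheses on the constraints in [6].

**(H5V)** There are $K_1>0$ and a measurable unit vector $h(t)$ such that $\psi\cdot h(t)\ge K_1$ whenever $(x,u)\in T_\delta(t)\times U_\delta(t)$, $g_j(t,x,u)\ge0$ and $(\gamma,\psi)\in\operatorname{co}\partial g_j(t,x,u)$.

**(H6V)** For each $x\in T_\delta(t)$, some $u\in U_\delta(t)$ has $\max_jg_j(t,x,u)=0$.

When $U\equiv\mathbb R^k$, the sum rule shows that H5V implies CQ.

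We need the following special case of a theorem of Clarke [3, Theorem 3.1.1].

**Proposition 3.1** *Let $t\mapsto\operatorname{Gr}F(t,\cdot)$ be measurable with closed values, and assume H3. Let $\bar x$ minimize $l(x(0),x(1))$ among the solutions of $\dot x\in F(t,x)$, $(x(0),x(1))\in C$, that are uniformly near $\bar x$. Suppose there are $\delta_1>0$, a positive $\Lambda\in L^1$ and a positive constant multiple $R$ of $\Lambda$ such that, for almost every $t$ and all $x,x'\in T_{\delta_1}(t)$,*
$$F(t,x)\cap(\dot{\bar x}(t)+R(t)\mathbb B)\subset F(t,x')+\Lambda(t)|x-x'|\mathbb B.$$
*Then some $\lambda\ge0$ and some absolutely continuous $p$ satisfy (3) and*
$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,p(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.}\tag{6}$$

The tempered growth condition required in [3] follows by taking $x=\bar x(t)$ and reducing $\delta_1$.

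The next lemma saves one point over Carathéodory's theorem.

**Lemma 3.2** *Let $A(t,p)\subset\mathbb R^n$ be compact sets with $A(t,cp)=cA(t,p)$ for $c>0$ and $A(t,p)\subset\Lambda(t)|p|\mathbb B$, where $\Lambda\in L^1$. Let $p$ be absolutely continuous, with $t\mapsto A(t,p(t))$ measurable and $-\dot p\in\operatorname{co}A(t,p)$ a.e. Then there is an absolutely continuous $\tilde p$ with the same endpoint values as $p$ such that $-\dot{\tilde p}(t)$ is a convex combination of at most $n$ points of $A(t,\tilde p(t))$ a.e. Moreover, $\tilde p(t)$ is a positive multiple of $p(t)$.*

It is proved in Section 6.

## 4 Upper Bound Without Convexity

**Theorem 4.1** *Under H1–H3 and CQ, every local minimizer of (P) satisfies the $N_*$-term rule, where $N_*=\min\{n,m+1\}$.*

No convexity or interiority is assumed. However, our hypotheses are stronger than those of [6] in two respects: CQ involves $U$, and $L_g$ is a constant. If either requirement is dropped, no finite $N$ works. In both of the following examples $n=m=1$, $k=2$, $f=u_2$ and $C=\{0\}\times\mathbb R$.

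1. Take $U=\{0\}\times\mathbb R$, $g=-u_1-\sin^3u_2$ and $l=x(1)$. Small admissible controls have $u_2\ge0$, so the zero process is a local minimizer.

2. Take $U=\mathbb R^2$, $g=\tanh(a(t)x)-u_1$ with $a(t)=1-\log(1-t)$, and $l=-x(1)$. If $|u|\le1/2$, then $a(t)x(t)$ is bounded above, so $x(1)\le0$. Again the zero process is a local minimizer.

Both examples satisfy H5V and H6V with $\delta=1$. In both, the $u_2$-component of (4) gives $p\equiv0$, and transversality then gives $\lambda=0$.

## 5 Lower Bound With Convexity

**Theorem 5.1** *Let $n\ge2$, $m\ge1$, $k\ge1$ and $\varepsilon_0>0$. There is a problem (P) of these dimensions, with $U\equiv\mathbb R^k$, $C=\mathbb R^{2n}$ and $l$ linear, in which the zero process is a local minimizer but does not satisfy the $(N_*-1)$-term rule. For all small $\delta$ this problem has the following properties.*

*(i) H1–H3, H5V and H6V hold, with $L$ constant. Hence CQ holds.*

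*(ii) The function $f$ is affine in the control, and each $g_j$ is convex in the control.*

*(iii) On $\delta\mathbb B\times\delta\mathbb B$, the map $(f,g)(t,\cdot,\cdot)$ differs from an affine map by a map with Lipschitz constant at most $\varepsilon_0$.*

*If $k\ge N_*$, then $f$ and $g$ can also be chosen jointly Lipschitz in $(t,x,u)$ on $[0,1]\times\delta\mathbb B\times\mathbb R^k$.*

Together with Theorem 4.1, this shows that $N_*$ is the exact number for every triple $(n,m,k)$. Property (ii) implies the convexity hypothesis CC of [6]. The case $n=2$, $m=1$ therefore contradicts Propositions 3.1 and 4.1 and Theorem 5.1 of [6] as stated there.

The same number appears for differential inclusions.

**Corollary 5.2** *In the setting of Proposition 3.1, let $F$ have nonempty compact values in $\mathbb R^n$ and be Lipschitz in $x$ near $\bar x(t)$, with an integrable constant. Then $p$ can be chosen so that (6) holds with convex combinations of at most $n$ points. For $n\ge2$, combinations of $n-1$ points do not suffice in general, even if the values of $F$ are segments, $l$ is linear and $C=\mathbb R^{2n}$.*

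In our examples, at each small distance from the minimizer the data pass rapidly through $m+1$ phases, and each phase calls for a different multiplier. The process is optimal only on average over these phases. Building Lipschitz maps whose derivative changes gradually from scale to scale is a known device; compare Bartl and Fabian [1]. The function $W$ in Section 7 is the usual corrector of averaging theory.

The examples have a free initial state. We do not determine the exact number when the initial state is prescribed.

## 6 Theorem 4.1 Proof

Reduce $\delta$ so that $\delta\le\delta'$. There are four steps. The first follows the reduction to a differential inclusion used in [4].

**Step 1:** *An equivalent differential inclusion.*

Put $S(t,x)=\{u\in U_\delta(t):g(t,x,u)\le0\}$ and $M=2L_g/K_1$. Choose $\delta_1\in(0,\delta)$ with $2M\delta_1<\delta/2$. Let $x,x'\in T_{\delta_1}(t)$, and let $u\in S(t,x)$ with $|u-\bar u(t)|\le\delta/2$. We claim that
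$$|u'-u|\le M|x'-x|\quad\text{for some }u'\in S(t,x').\tag{7}$$

Set $G=\max\{0,g_1,\dots,g_m\}(t,x',\cdot)$, and let $u'$ minimize $G+\frac{K_1}2|\cdot-u|$ over $U_\delta(t)$. Since $G(u)\le L_g|x'-x|$, the estimate in (7) holds, and so $|u'-\bar u(t)|<\delta$.

Suppose that $G(u')>0$. The max rule then gives $r\ge0$ with $|r|_1=1$, supported where $g_j(t,x',u')>0$, together with $\psi\in\partial_u(r\cdot g)$ and $\xi\in N_{U(t)}(u')$ such that $|\psi+\xi|\le K_1/2$. The vector $\psi$ is the $u$-component of an element of $\operatorname{co}\partial(r\cdot g)$, so this contradicts CQ. Hence $G(u')=0$, which proves (7).

Let $\mu=1+L$. For $x\in T_\delta(t)$ and $y\in\mathbb R^k$ define
$$F(t,x,y)=\big\{\big(f(t,x,u),\ \mu(t)(u-\bar u(t))\big):u\in S(t,x)\big\},$$
and let $F$ be empty elsewhere. Its graph is closed and measurable in $t$. A trajectory $(x,y)$ determines the control $u=\bar u+\dot y/\mu$. Therefore $(\bar x,0)$ minimizes $l$ subject to $(x(0),x(1))\in C$ and $y(0)=0$.

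By (7), Proposition 3.1 applies with $R=\mu\delta/2$ and $\Lambda=(1+2M)\mu$. The costate of $y$ is constant, because $F$ does not depend on $y$, and it vanishes at $t=1$. We obtain $(\lambda,p)$ satisfying (3) and
$$\dot p\in\operatorname{co}\{\eta:(\eta,0,p,0)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x,0,\dot{\bar x},0)\}\quad\text{a.e.}\tag{8}$$

**Step 2:** *Each normal has its own multiplier.*

Let $A(t,p)$ be the set of $a\in\mathbb R^n$ such that
$$(a,\xi)\in\operatorname{co}\partial H(t,\bar x(t),p,r,\bar u(t))$$
for some $\xi\in N_{U(t)}(\bar u(t))$ and some $r\le0$ with $r\cdot g(t,\bar x(t),\bar u(t))=0$. The sum rule and CQ give
$$K_1|r|_1\le L(t)|p|,\qquad |(a,\xi)|\le(1+L_g/K_1)L(t)|p|.\tag{9}$$
Thus $A(t,p)$ is compact and positively homogeneous in $p$. It is measurable along any continuous $p(\cdot)$.

Let $(\eta,0,p',q')$ be a proximal normal to $\operatorname{Gr}F(t,\cdot)$ at the point given by a pair $(x,u)$ near $(\bar x(t),\bar u(t))$. Up to a quadratic term with zero gradient at $(x,u)$, this pair locally maximizes $\eta\cdot x+p'\cdot f+\mu q'\cdot u$ subject to $g\le0$ and $u\in U(t)$. The multiplier rule gives $(r_0,r)\ne0$ and $\xi\in N_{U(t)}(u)$ with $r_0\ge0$, $r\le0$, $r\cdot g=0$ and
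$$(-r_0\eta,\ \xi-r_0\mu q')\in\operatorname{co}\partial(r_0p'\cdot f+r\cdot g)(t,x,u).$$
By CQ, $K_1|r|_1\le r_0(L|p'|+\mu|q'|)$. Hence $r_0>0$, and we may take $r_0=1$.

Along any convergent sequence of proximal normals, $r$ and $\xi$ stay bounded. Passing to the limit shows that every $\eta$ in the set in (8) has $-\eta\in A(t,p)$. Consequently
$$-\dot p(t)\in\operatorname{co}A(t,p(t))\quad\text{a.e.}\tag{10}$$

**Step 3:** *Proof of Lemma 3.2.*

If $p$ vanishes somewhere, then $p\equiv0$ by Gronwall's inequality, and there is nothing to prove. Otherwise the set
$$\{\beta\in\mathbb R:-\dot p(t)+\beta p(t)\in\operatorname{co}A(t,p(t))\}$$
is a compact interval $[\beta_-(t),\beta_+(t)]$ containing $0$. Its endpoints are measurable, and $|\beta_\pm|\le2\Lambda$.

Neither point $-\dot p+\beta_\pm p$ is interior to $\operatorname{co}A(t,p)$. Each therefore lies in a supporting hyperplane and is a convex combination of points of $A(t,p)$ in that hyperplane. By Carathéodory's theorem in dimension $n-1$, at most $n$ points are needed.

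The continuous function $t_0\mapsto\int_0^{t_0}\beta_++\int_{t_0}^1\beta_-$ is nonpositive at $0$ and nonnegative at $1$. Choose a zero $t_0$, and let $\beta=\beta_+$ before $t_0$ and $\beta=\beta_-$ after it. Put
$$\tilde p(t)=e^{-\int_0^t\beta}\,p(t).$$
Then $\tilde p$ has the endpoint values of $p$, and $-\dot{\tilde p}=e^{-\int_0^t\beta}(-\dot p+\beta p)$. Homogeneity of $A$ proves the lemma.

**Step 4:** *Conclusion.*

Apply Lemma 3.2 to (10), and rename the new costate $p$. Condition (3) is preserved. By measurable selection there are convex weights $\alpha_1,\dots,\alpha_n$ and points $a^i\in A(t,p)$, with associated $\hat r^i$ and $\xi^i$, such that $-\dot p=\sum_i\alpha_ia^i$. Set $r^i=\alpha_i\hat r^i$ and $\xi=\sum_i\alpha_i\xi^i$. These functions are integrable by (9), and they satisfy (4) and (5) with $N=n$.

Finally, apply the sum rule to each of these $n$ terms and use convexity of the Clarke subdifferentials. This gives (2) with $r=\sum_ir^i$, which is an $(m+1)$-term rule. ∎

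## 7 Theorem 5.1 Proof

It is enough to treat $n=m+1=N_*$, with $k=1$ and with $k=m+1$. For the other dimensions, add unused controls, constraints $g_j\equiv-1$, and states with zero velocity. The added states have free endpoints and do not enter the cost, so their costates vanish.

We write $x=(x_0,\dots,x_m)$. The letter $K$ denotes constants that may change from line to line.

**Step 1:** *A phase that varies quickly in time and slowly in scale.*

Fix $\nu\in\{2,4\}$ and put $\kappa=(4\nu-1)/12$. For $j\ge1$ let
$$\rho_j=2^{-3j^3},\qquad\omega_j=2^{\nu j^3}.$$
Choose a smooth partition of unity $(\phi_j)$ on $(0,\infty)$ such that $\phi_1=1$ on $[\rho_1,\infty)$, $\phi_j+\phi_{j+1}=1$ on $[\rho_{j+1},\rho_j]$, and $\rho|\phi_j'(\rho)|\le K/j^2$. This is possible because $\log(\rho_j/\rho_{j+1})$ has order $j^2$. Define
$$\theta(\tau,\rho)=\sum_{j\ge1}j\,\phi_j(\rho)\sin(2\pi\omega_j\tau),\qquad\theta(\tau,0)=0.$$

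For $\rho\in[\rho_{j+1},\rho_j]$ we have
$$\theta=A_1\sin(2\pi\omega_j\tau)+A_2\sin(2\pi\omega_{j+1}\tau),\qquad 0\le A_1,A_2\le j+1,\quad A_1+A_2\ge j.$$
On this interval $\theta$ has period $1/\omega_j$ in $\tau$. Also $\rho|\partial_\rho\theta|\le K/j$ and $\rho|\partial_\tau\theta|\le Kj\,\omega_{j+1}\rho_j$. Hence, uniformly in $\tau$ as $\rho\downarrow0$,
$$\rho\,\partial_\rho\theta\to0,\qquad\text{and if }\nu=2\text{ also }\ \rho\,\partial_\tau\theta\to0.\tag{11}$$

Let $b:\mathbb R\to\mathbb R^n$ be smooth and $2\pi$-periodic with mean zero, and put $\bar b(\rho)=\int_0^1b(\theta(\tau,\rho))\,d\tau$. We claim that
$$\bar b(\rho)\to0,\qquad\rho\,\bar b'(\rho)\to0\qquad(\rho\downarrow0).\tag{12}$$
The second limit follows from (11). For the first, let $Q=\omega_{j+1}/\omega_j$, which is an integer, and fix an integer $\ell\ne0$. Then
$$\int_0^1e^{i\ell\theta}d\tau=\int_0^1e^{i\ell A_1\sin2\pi\tau}\,e^{i\ell A_2\sin2\pi Q\tau}\,d\tau=J_0(\ell A_1)J_0(\ell A_2)+O(|\ell|j/Q),$$
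where $J_0$ is the Bessel function. The last equality comes from replacing the first factor by its mean on each of the $Q$ intervals of length $1/Q$. Now $|J_0|\le1$, $J_0$ tends to zero at infinity, and $\max\{A_1,A_2\}\ge j/2$. So the integral tends to zero. Uniform approximation of $b$ by trigonometric polynomials proves (12).

Next define
$$W(\tau,x)=\int_0^\tau\big(b(\theta(\tau',|x|))-\bar b(|x|)\big)\cdot x\ d\tau'.$$
For $\rho\in[\rho_{j+1},\rho_j]$, both $b(\theta)-\bar b$ and $\rho\,\partial_\rho(b(\theta)-\bar b)$ are bounded uniformly in $j$. As functions of $\tau$, both have period $1/\omega_j$ and mean zero. Their primitives are therefore at most $K/\omega_j$. Since $3\kappa<\nu$, we have $1/\omega_j\le K\rho_{j+1}^\kappa$. It follows that $W$ is $C^1$ for $|x|<\rho_1$, including at $x=0$, and that
$$W(0,x)=W(1,x)=0,\qquad|\nabla_xW(\tau,x)|\le K|x|^\kappa.\tag{13}$$

**Step 2:** *The data.*

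Fix $\varepsilon\in(0,1/4]$. Choose $c\in(1/2,1)$ so close to $1/2$ that
$$D:=(1+\varepsilon)(1-c)^2-(1-\varepsilon)c^2>0.$$
Divide the circle $\mathbb R/2\pi\mathbb Z$ into one arc of relative length $c$ and $m$ arcs of relative length $(1-c)/m$. Mollify their indicator functions to obtain a smooth partition of unity $s_0,\dots,s_m$. The mean of $s_0$ is $c$.

For $1\le j\le m$ put
$$w_j=(1+\varepsilon)s_j+\frac{1-\varepsilon}m\,s_0,\qquad\sigma=\Big(\sum_{j=1}^mw_j\Big)^{-1},\qquad d_j=\text{mean of }w_j(s_j-c).$$
Then $|\sigma-1|\le4\varepsilon/3$. As the mollification radius tends to zero, $d_j\to D/m$. Fix the radius so that every $d_j>0$. In Step 1 take the mean-zero function
$$b_0=s_0-c,\qquad b_j=w_j(s_j-c)-d_j\quad(1\le j\le m).$$

We build two versions of the problem together.

* **Version I** has a scalar control $u$, and $\nu=4$. Take a Borel partition $E_0,E_{\pm1},\dots,E_{\pm m}$ of $[0,1]$ in which every set meets every subinterval in positive measure. Put $z=u$ and $f_j=(\mathbf 1_{E_j}(t)-\mathbf 1_{E_{-j}}(t))\,u$ for $1\le j\le m$.

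* **Version II** has the control $(u,v)\in\mathbb R\times\mathbb R^m$, and $\nu=2$. Take $E_0=[0,1]$. Put $q(v)=\sqrt{1+|v|^2}-1$, $z=u-q(v)$, and $f_j=v_j$ for $1\le j\le m$.

In both versions let $\chi=\mathbf 1_{E_0}$ and $\tau(t)=|E_0\cap[0,t]|/|E_0|$. Evaluate $s_j$, $w_j$ and $\sigma$ at $\theta(\tau(t),|x|)$, and define
$$f_0=\chi(t)\Big[u+\varepsilon(s_0-c)x_0-\varepsilon\sum_{j=1}^md_jx_j-\varepsilon\,\bar b(|x|)\cdot x\Big]+|x|^{9/8},$$
$$g_j=-z-\varepsilon c\,x_j+\max\big\{\varepsilon s_jx_j+(1-\sigma)z,\ \ 2\varepsilon|z|\big\}\qquad(1\le j\le m),$$
$$l=x_0(1)-x_0(0).$$

**Step 3:** *Verification of (i)–(iii).*

The first entry of the maximum can be active only if $|z|\le\frac32|x|$. So, wherever a derivative falls on $s_j$ or $\sigma$, it is multiplied by a quantity of size $O(|x|)$. By (11), the resulting terms in the $x$-gradient tend to zero with $x$. In Version II the same holds for the $t$-derivative. The gradients of $\bar b(|x|)\cdot x$, $|x|^{9/8}$ and $q(v)$ also tend to zero at the origin, the first by (12).

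The data are continuous at $x=0$, since the maximum lies between $2\varepsilon|z|$ and $2\varepsilon|z|+\varepsilon|x|$. These observations give H1 with constant $L$, and joint Lipschitz continuity in Version II.

They also describe the derivatives. Let $\mathcal M(t)$ be the compact convex set of Jacobian matrices whose rows for $f_1,\dots,f_m$ are the constant ones given above, and whose other rows are
$$\begin{aligned}df_0&=\chi(t)\Big[du+\varepsilon(\hat s_0-c)\,dx_0-\varepsilon\sum_{j=1}^md_j\,dx_j\Big],\\ dg_j&=-\hat\sigma_j\,du+\varepsilon(\hat s_j-c)\,dx_j.\end{aligned}\tag{14}$$
The parameters range over
$$\hat s_j\ge0,\qquad\sum_{j=0}^m\hat s_j\le1,\qquad|\hat\sigma_j-1|\le2\varepsilon.\tag{15}$$
At almost every point near the origin, the Jacobian of $(f,g)(t,\cdot,\cdot)$ is within $o(1)$ of $\mathcal M(t)$, uniformly in $t$. To see this, take $\hat s_0=s_0$, and for $j\ge1$ take $\hat s_j=s_j$ or $\hat s_j=0$ according to which entry of the maximum is active. The gradient formula now gives, for all $p$ and $r$,
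$$\operatorname{co}\partial H(t,0,p,r,0)\subset\{(p,r)^{\mathsf T}Z:Z\in\mathcal M(t)\}.\tag{16}$$
The set $\mathcal M(t)$ has diameter $O(\varepsilon)$. So (iii) holds once $\varepsilon$, and then $\delta$, are small.

As a function of $z$, each $g_j$ is a maximum of affine functions with slopes in $[-3/2,-1/2]$. Since $z$ is concave in the control, (ii) follows. The same slope bounds give H5V, with $K_1=1/2$ and $h$ the negative $u$-direction.

For $|x|\le\delta$ and $v=0$, every $g_j$ is nonpositive at $u=\delta$ and positive at $u=-\delta$. The intermediate value theorem gives H6V. Hypotheses H2 and H3 are clear.

**Step 4:** *The zero process is a local minimizer.*

Consider an admissible process with $\|x\|_\infty$ small and with control in the unit ball. The constraint $g_j\le0$ implies $\sigma z\ge\varepsilon(s_j-c)x_j$. Multiply by $w_j$ and sum over $j$ to obtain
$$\zeta:=\chi\Big[z-\varepsilon\sum_{j=1}^mw_j(s_j-c)x_j\Big]\ge0.$$
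By the definitions of $b$ and $W$,
$$\dot x_0=\zeta+(u-z)+|x|^{9/8}+\varepsilon\chi\,\partial_\tau W(\tau(t),x).\tag{17}$$
The function $t\mapsto W(\tau(t),x(t))$ is absolutely continuous and vanishes at both ends. Also $\chi=|E_0|\dot\tau$. Integrating (17) and using (13), we get
$$l\ge\int_0^1\Big[\zeta+(u-z)+|x|^{9/8}-K|x|^\kappa|\dot x|\Big]dt.\tag{18}$$

In Version I, $u=z$, the velocity is bounded, and $\kappa=5/4>9/8$. The integrand is therefore nonnegative for small $x$.

In Version II, $u-z=q(v)\ge|v|^2/3$ and $\kappa=7/12$. Equation (17) gives $|\dot x|\le\zeta+q(v)+K|x|+|v|$. Moreover,
$$K|x|^{7/12}|v|\le\tfrac18|v|^2+2K^2|x|^{7/6},\qquad\text{and }\ 7/6>9/8.$$
For small $x$ it follows that $K|x|^\kappa|\dot x|\le\zeta+q(v)+|x|^{9/8}$. The integrand is again nonnegative.

Thus $l\ge0$ in both versions.

**Step 5:** *At least $m+1$ terms are needed.*

Suppose that the $N$-term rule holds. Then $\xi=0$ and $p(0)=p(1)=(-\lambda,0,\dots,0)$. By (16), for almost every $t$ the $i$th term of (4) comes from a matrix in $\mathcal M(t)$. Call its parameters $\hat s^i$ and $\hat\sigma^i$. We do not need these to be measurable.

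First we show that $p_j\equiv0$ for $j\ge1$. In Version II this is the $v_j$-component of (4). In Version I, the $u$-component of (4) on $E_{\pm j}$ reads
$$\pm p_j=\sum_{i=1}^N\sum_{j'=1}^m r^i_{j'}\hat\sigma^i_{j'}\le0.$$
Both $E_j$ and $E_{-j}$ meet every subinterval in positive measure, and $p_j$ is continuous. So $p_j\equiv0$.

By (14), the state components of (4) are now
$$-\dot p_0=\varepsilon\chi\,p_0\sum_{i=1}^N\alpha_i(\hat s^i_0-c),\tag{19}$$
$$0=-\chi\,d_jp_0+\sum_{i=1}^Nr^i_j(\hat s^i_j-c)\qquad(1\le j\le m).\tag{20}$$
Equation (19) gives $|\dot p_0|\le|p_0|$. If $\lambda=0$, then $p\equiv0$, contrary to (3). Hence $\lambda>0$, and $p_0<0$ on $[0,1]$.

The function $-\dot p_0/p_0$ vanishes a.e. outside $E_0$. Its integral is zero, because $p_0(0)=p_0(1)$. It is therefore nonnegative on a subset of $E_0$ of positive measure. Fix a time in this subset at which (19) and (20) hold.

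By (19), some index $i$ has $\hat s^i_0\ge c$. For each $j\ge1$, (20) gives
$$\sum_ir^i_j(\hat s^i_j-c)=d_jp_0<0.$$
Since $r^i_j\le0$, some index $i$ has $\hat s^i_j>c$.

But $c>1/2$, so by (15) no single index $i$ can serve two different values of $j\in\{0,\dots,m\}$. Hence $N\ge m+1$. ∎

**Proof of Corollary 5.2.** Apply Lemma 3.2 to the sets
$$\{-\eta:(\eta,p)\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}.$$
They are closed and positively homogeneous in $p$. They are bounded by $\Lambda(t)|p|$, where $\Lambda$ is the Lipschitz constant of $F$. This proves the first assertion.

For the second, take Version I with $m=n-1$, and for small $x$ put
$$F(t,x)=\{f(t,x,u):g(t,x,u)\le0,\ u\le1\}.$$
By the slope bounds in Step 3, the controls allowed here form an interval $[u_*(t,x),1]$, where $u_*$ is uniformly Lipschitz in $x$ and $u_*(t,0)=0$. So $F$ is Lipschitz in $x$ and its values are segments. By Step 4, the zero arc is a minimizer among uniformly close trajectories.

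The coefficient of $u$ in $f$ is a unit vector, so $(x,u)\mapsto(x,f(t,x,u))$ is bi-Lipschitz onto its image. The computation in Step 2 of Section 6 therefore applies with $q'$ omitted. It shows that every $\eta$ in the set in (6) has $-\eta\in A(t,p)$. If (6) held with $n-1$ points, then (4) and (5) would hold pointwise with $n-1=m$ terms. Step 5 rules this out. ∎
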